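# Minimax estimation of optimal treatment values under policy constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which constraints on treatment rules allow the optimal value to be estimated more accurately than an optimal rule can be learned. There are $d$ covariate cells, finitely many arms, and unknown propensities with fixed overlap. A constraint language $\Gamma$ lists the kinds of requirements that may link the arms given to different cells. Without constraints, the minimax squared risk with two arms is known to be of order $d/(n\log d)$, below the squared learning rate $d/n$. We prove that every language satisfies exactly one of

$$\sup_{n\ge1}\ \frac nd\,\mathfrak R_{n,d}(\Gamma)\xrightarrow[d\to\infty]{}0
\qquad\text{and}\qquad
\mathfrak R_{n,d}(\Gamma)\asymp\min\Big\{1,\frac dn\Big\}.$$

The first case holds precisely when the admissible rules are always the maximal antichains of a partial order. It includes monotone rules on arbitrary orders. For finite languages, this information-theoretic boundary coincides with the boundary between polynomial-time and NP-hard welfare maximization. The upper bound rests on a regularity lemma for minimum cuts with unbounded capacities. For monotone rules, the factor saved grows more slowly than every iterated logarithm.

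## 1 Introduction

A planner is seldom free to choose an arm separately in each covariate cell. A needier group may have to be treated whenever a less needy one is. Similar patients may have to receive similar doses. Neighboring districts may be barred from both hosting a program. The benchmark for a learned rule is then the value of the best admissible rule.

CausalSmith [2026] found the minimax squared risk for this benchmark when nothing is constrained. With two arms, $d$ cells and $n$ observations, it is of order $\min\{1,d/(n\log(ed))\}$. Learning a rule incurs regret of order $\sqrt{d/n}$ [Kitagawa and Tetenov, 2018], so the optimal value can be estimated more accurately than it can be attained. The argument uses the fact that the value is a sum of separate cell contributions. Under constraints, the value is the optimum of a combinatorial program, and a change in one cell can alter the best arm in all the others.

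This paper decides, for every kind of constraint, whether estimation keeps its advantage. Call a class of rules *ordered* if its members are the maximal antichains of a partial order on cell–arm pairs. Theorem 1 gives every ordered class risk $o(d/n)$ as $d\to\infty$, uniformly in the class and in $n$. Proposition 2 shows that a language that generates even one unordered class can express a parity check. Theorem 2 shows that parity forces risk of order $\min\{1,d/n\}$. These combine into the dichotomy of Theorem 3.

The main difficulty is uniformity in $n$. When $n$ is much larger than $d$, the value is a minimum cut whose capacities can exceed the noise by any factor, and the target accuracy is a vanishing fraction of the total noise. Lemma 2 approximates any such cut by the minimum of a family of sums of local terms. The family can be made so small, relative to the complexity of the terms, that all its members can be estimated simultaneously by polynomial methods.

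Section 2 reviews earlier work, Section 3 gives the model, and Section 4 states the results. All proofs are in the appendices.

## 2 Related work

Constrained policy classes are central to empirical welfare maximization [Kitagawa and Tetenov, 2018, Athey and Wager, 2021], and monotone rules are a leading example [Mbakop and Tabord-Meehan, 2021]. That literature bounds the regret of a learned rule. Separations between learning a rule and estimating its value are known for linear bandits [Kong et al., 2020] and for separable problems with weak signals [Koch et al., 2026]. Bastani et al. [2026] compare several related policy problems.

The closest result is that of CausalSmith [2026], which builds on the estimation of additive nonsmooth functionals [Cai and Low, 2011, Valiant and Valiant, 2017, Jiao et al., 2018]. We borrow pilot localization and unbiased polynomial statistics from this line of work. Our target is not additive.

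In property testing, Blais et al. [2021] ask which classes can be tested with fewer samples than are needed to learn them. Monotonicity on a $d$-point order can be tested with $O(\sqrt d)$ queries [Fischer et al., 2002], and Bhattacharyya and Yoshida [2013] classify Boolean constraint languages by the query complexity of testing. Such tests recognize exact membership in a class. They do not estimate the optimum.

The computational dichotomy for optimizing cellwise weights under a constraint language is due to Takhanov [2010] and was extended by Kolmogorov and Živný [2013]. Their graph on pairs of labels is the device behind Lemma 4 and Proposition 2. We give a direct proof in the form that the statistical argument needs.

Lemma 2 combines three known ideas:

- conditioning on a few coordinates to remove correlations [Montanari, 2008, Raghavendra and Tan, 2012];
- the separation of scales in strong regularity lemmas [Alon et al., 2000];
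- local solution of sparse packing programs [Kuhn et al., 2006].

Theorem 2 uses random parity systems, as in Bogdanov et al. [2002]. Lemma 5 adapts the block composition of laws with matching low-order marginals [see Bogdanov et al., 2016]. Lemma 6 is related to polarization [Sahai and Vadhan, 2003] and to the product graphs of Fischer et al. [2002].

## 3 Setup and assumptions

Fix a set $\mathcal A$ of $m\ge2$ arms and $\epsilon\in(0,1/m]$. Constants may depend on $m$, $\epsilon$ and the language. Any other dependence is stated.

**Assumption 1.** (Sampling and overlap) *The data are $n$ independent copies of $(X,A,Y)\in[d]\times\mathcal A\times\{0,1\}$ with law $\mathbb P$. On every cell of positive mass, $\mathbb P(A=a\mid X=x)\ge\epsilon$ for all $a$.*

Write $p_x=\mathbb P(X=x)$ and $\mu_{ax}=E[Y\mid X=x,A=a]$.

**Definition 1.** (Constrained value and risk) *For a known nonempty class $\Pi$ of rules $\pi:[d]\to\mathcal A$, let*
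$$V_\Pi=\max_{\pi\in\Pi}\sum_xp_x\,\mu_{\pi(x),x},\qquad \mathfrak R_n(\Pi)=\inf_{\widehat V}\sup_{\mathbb P}E(\widehat V-V_\Pi)^2,$$
*where $\mathbb P$ ranges over the laws in Assumption 1.*

Under consistency and conditional exchangeability, $V_\Pi=\max_{\pi\in\Pi}E\,Y(\pi(X))$. Estimators may be randomized, since averaging over the randomization cannot increase the risk.

**Definition 2.** (Constraint language) *A language $\Gamma$ is a set of relations $R\subseteq\mathcal A^r$, of any arities. A $\Gamma$-class is the set of all rules that satisfy given requirements of the forms*
$$(\pi(x_1),\dots,\pi(x_r))\in R\quad(R\in\Gamma),\qquad \pi(x)\in\mathcal A_x\quad(\mathcal A_x\subseteq\mathcal A).$$
*The number of requirements is unrestricted, and cells may repeat within one. Let $\mathfrak R_{n,d}(\Gamma)$ be the maximum of $\mathfrak R_n(\Pi)$ over nonempty $\Gamma$-classes on $d$ cells.*

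An *option* of $\Pi$ is a pair $(x,a)$ that some rule uses, meaning $\pi(x)=a$. Two options are *compatible* if one rule uses both. Otherwise they *conflict*.

**Definition 3.** (Ordered class) *A nonempty class is ordered if:*

1. *every set of pairwise compatible options is used by a single rule;*
2. *there is a strict partial order on the options under which two options are comparable exactly when they conflict.*

*A language is ordered if all its nonempty classes are.*

**Proposition 1.** (Baseline and examples) *Every nonempty class satisfies $\mathfrak R_n(\Pi)\le C\min\{1,d/n\}$. If the arms are linearly ordered and $\Pi$ is closed under pointwise minimum and maximum, then $\Pi$ is ordered.*

Thus any feasible system of priority requirements $\pi(x)\le\pi(y)$ and dose-similarity requirements $|\pi(x)-\pi(y)|\le c_{xy}$ gives an ordered class.

## 4 Main results

**Theorem 1.** (Upper bound for ordered classes) *There is a sequence $\omega_d\to0$, depending only on $m$ and $\epsilon$, such that every ordered class on $d$ cells satisfies*
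$$\mathfrak R_n(\Pi)\le\omega_d\,\frac dn\qquad\text{for all }n\ge1 .$$

The estimator first solves the welfare problem on a pilot sample. The remaining correction is a minimum cut in a residual network. Lemma 2 replaces this cut by a minimum of local functions, and Lemma 3 estimates all of them from the rest of the data.

The converse is stated in terms of the payoffs that a language can express.

**Definition 4.** (Gadgets and parity) *A gadget is a function*
$$f(a_1,\dots,a_r)=\max\Big\{\sum_xw(x,\pi(x)):\ \pi\in\Pi,\ \pi(x_i)=a_i\text{ for all }i\Big\},$$
*where $\Pi$ is a $\Gamma$-class, $x_1,\dots,x_r$ are cells, $w$ is real-valued, and $\max\emptyset=-\infty$. The language encodes parity if, for two arms labeled $0$ and $1$, some gadget $h$ on $\{0,1\}^3$ equals $0$ when $a_1+a_2+a_3$ is even and is at most $-1$ otherwise.*

**Proposition 2.** (Order or parity) *A language that does not encode parity is ordered.*

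**Theorem 2.** (Lower bound) *If $\Gamma$ encodes parity, then $\mathfrak R_{n,d}(\Gamma)\ge c\min\{1,d/n\}$ for all $n,d\ge1$. This holds even in a uniformly randomized experiment with known cell masses.*

**Theorem 3.** (Minimax dichotomy) *Let $\Gamma$ be any language.*

- ***(Ordered case.)*** *If $\Gamma$ is ordered, then $\sup_n(n/d)\,\mathfrak R_{n,d}(\Gamma)\to0$ as $d\to\infty$. In particular, consistent estimation is possible along some sequence $n=o(d)$.*
- ***(Remaining case.)*** *Otherwise $\mathfrak R_{n,d}(\Gamma)\asymp\min\{1,d/n\}$, and consistent estimation is possible exactly when $d=o(n)$.*
- ***(Computation.)*** *If $\Gamma$ is finite, then maximizing $\sum_xw(x,\pi(x))$ over a $\Gamma$-class, given its requirements and rational weights, takes polynomial time in the first case and is NP-hard in the second.*

The last result shows why Theorem 1 cannot have a familiar rate in place of $\omega_d$. Write $\log_k$ for the $k$-fold iterated logarithm.

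**Proposition 3.** (Size of the saving) *Suppose $\Gamma$ contains the relation $a\le b$ on two arms $0,1$. For every $k$, all sufficiently large $d$, and all $n$,*
$$\mathfrak R_{n,d}(\Gamma)\ge\frac{\min\{1,d/n\}}{\log_kd}.$$

## 5 Discussion and limitations

For a binary treatment the classification is explicit. Besides requirements on single cells, an ordered language can impose one of two kinds of constraint:

- implications, "if $x$ is treated then so is $y$";
- equalities and disequalities between pairs of cells.

Indeed, condition 1 of Definition 3 makes each relation the conjunction of its projections to pairs of cells. By Lemma 4, parity is encoded by "not both", by "at least one", and by an implication together with a disequality. The two surviving kinds are ordered by Proposition 1, after relabeling arms within cells in the second case.

Priority requirements and exclusion requirements therefore behave differently. Under exclusions, the plug-in value is minimax rate-optimal. Under priorities, it is beaten by an unbounded factor at every sample size $n\ge d$. The statistical statements in Theorem 3 use no complexity assumption, and the lower bounds apply to estimators with unlimited computing power.

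### 5.1 Limitations and future work

The exact order of $\omega_d$ is not determined. The proof gives extremely slow convergence, and Proposition 3 shows that very slow convergence is unavoidable. The estimator establishes what is statistically possible and is not proposed for practical use.

The lower bounds concern the hardest class in a language, so a particular unordered class may be easier. The number of arms and the overlap are fixed. We also leave open which ordered languages retain the full factor $\log d$.

# Appendices

## A Analytic ingredients for the upper bound

**Definition 5.** (Local function) *A function is $k$-local if it is a constant plus a sum of terms with the following properties. Each term depends on at most $k$ coordinates, is bounded by $k$, and is $k$-Lipschitz in $\ell_1$. Each coordinate occurs in at most $k$ terms.*

**Lemma 1.** (Sparse packing programs) *Consider at most $N$ arcs, each with a capacity $c_e(\xi)$ that is either a fixed nonnegative number or its own coordinate $\xi_e\in[0,1]$. Suppose a family of routes is given. Each route has at most $K$ arcs, one of which always has capacity at most $\Delta$. Each arc lies in at most $K$ routes. Let $P(\xi)$ be the largest feasible total flow on these routes. For every $\delta>0$ there is a $k$-local $G$ with $|G-P|\le\delta N$, where $k$ depends only on $K,\Delta,\delta$.*

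*Proof.* For route flows $f_r\in[0,\Delta]$, put
$$o_e=\Big(\sum_{r\ni e}f_r-c_e(\xi)\Big)_+,\qquad \Phi(f)=\sum_rf_r-\frac1{2\delta}\sum_eo_e^2 .$$
Removing at most $\sum_eo_e$ units of flow restores feasibility, and $o-o^2/(2\delta)\le\delta/2$. Hence $P\le\max\Phi\le P+\delta N/2$.

The function $\Phi$ is concave with $(K^2/\delta)$-Lipschitz gradient, and the box has squared diameter at most $KN\Delta^2$. So $T=\lceil K^3\Delta^2/\delta^2\rceil$ steps of projected gradient ascent from zero come within $\delta N/2$ of the maximum. Let $G$ be $\Phi$ at the final iterate.

Each term of $G$ depends only on capacities within distance $2T+1$ in the route–arc incidence graph, which has degree at most $K$. Its size and Lipschitz constant are bounded in terms of $K,\Delta,\delta$. ∎

A *cut problem of size $N$* is a directed network with a source and a sink, at most $N$ arcs of finite capacity, and any number of infinite arcs. Each finite capacity is either fixed, and arbitrarily large, or is its own variable $\xi_e\in[0,1]$. The minimum cut value $\kappa(\xi)$ is required to satisfy $\kappa(0)=0$.

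**Lemma 2.** (Regularity of minimum cuts) *For every $\delta>0$ and every function $\eta:\mathbb N\to(0,1)$, there are $k_0,N_0$ with the following property. Every cut problem of size $N\ge N_0$ has families $\mathcal G_k$ of $k$-local functions, for $k\le k_0$, such that $|\mathcal G_k|\le e^{\eta(k)N}$ and*
$$\Big|\kappa(\xi)-\min_{k\le k_0}\min_{G\in\mathcal G_k}G(\xi)\Big|\le\delta N\qquad\text{for all }\xi .$$

*Proof.* It suffices to obtain the bound $25\delta N$ when $1/\delta$ is an integer. Put $\tau=e^{-1/\delta}/3$. By inserting infinite arcs, give each finite arc its own private tail and head. Call these nodes *ends*. There are at most $2N$ of them. Let $c_e$ be the capacity of a fixed arc, and let $c_e=1$ for a variable arc.

Steps 1–4 treat a random $\xi$ with an arbitrary finitely supported law. Let $U=U(\xi)$ be the source side of a minimum cut, and let $\partial U$ be the set of arcs leaving it. Since $\kappa(\xi)\le N$,
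$$\sum_{e\in\partial U}c_e\le2N.\tag{1}$$

**1. Partitioning the law.** Let $J=\lceil2/(\delta\tau^2)\rceil$. Take scales $1=\Delta_1<\dots<\Delta_{J+1}$, to be specified in Step 5. By (1), some consecutive scales $\Delta<\Delta'$ satisfy
$$E\sum_{e\in\partial U,\ \Delta<c_e\le\Delta'}c_e\le\delta\tau^2N.\tag{2}$$
Partition the support according to the set $D=\{e\in\partial U:c_e>\Delta'\}$, which has at most $2N/\Delta'$ elements.

Within a part, use the conditional law, and write $u_x=\Pr(x\in U)$. Two ends $x,y$ are *friends* if $\operatorname{Cov}(1_{x\in U},1_{y\in U})\ge\tau^2/2$. An end is *$b$-popular* if it has at least $b$ friends.

Take an integer $L>4\Delta/(\delta\tau^4)$ and integers $b_1<\dots<b_L$, also specified in Step 5. For $b=b_L,b_{L-1},\dots$ in turn, stop if the mean number of $b$-popular ends is at most $\delta N/\Delta$. Otherwise, refine each part by revealing whether each of $\lceil2N/b\rceil$ chosen ends lies in $U$.

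A uniformly random choice contains a friend $y$ of a given popular end $x$ with probability at least $1/2$. In that case the refined value of $u_x$ has variance at least $\operatorname{Cov}^2/\operatorname{Var}(1_{y\in U})\ge\tau^4$. Suitable choices therefore increase $E\sum_{\text{ends}}u_x^2$ by at least $\tau^4\delta N/(2\Delta)$. This quantity is at most $2N$, so the procedure stops at some $b=b_i$.

**2. Fixing nearly determined nodes.** Work in one final part and delete the arcs of $D$. For a remaining arc $e=(x,y)$, put
$$\rho_e=\Pr(x\in U,\ y\notin U)\ge u_x-u_y .$$
Infinite arcs have $\rho_e=0$. Call a remaining finite arc *light* if $c_e\le\Delta$ and *heavy* otherwise. Put $\Lambda=\sum_{\text{heavy}}c_e\rho_e$. By (2), its mean over the parts is at most $\delta\tau^2N$.

Independently, draw $\theta$ with density $\delta/\theta$ on $[\tau,1/3]$. Define
$$S=\{x:u_x>1-\theta\},\qquad T=\{x:u_x<\theta\},\qquad U'=(U\cup S)\setminus T .$$
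The source lies in $S$ and the sink lies in $T$. No infinite arc leaves $S$ or enters $T$.

Suppose $e=(x,y)$ leaves $U'$ but not $U$. Then either $x\notin U$ and $e$ leaves $S$, or $y\in U$ and $e$ enters $T$. The probability of this is at most
$$(1-u_x)\Pr(1-u_x<\theta\le1-u_y)+u_y\Pr(u_y<\theta\le u_x)\le2\delta\rho_e .$$

Let $\kappa'(\xi)$ be the minimum cut between $S$ and $T$ in the network without $D$, and write $c(D)=\sum_{e\in D}c_e$. Then $\kappa\le c(D)+\kappa'$ at every $\xi$. Using $U'$ as a competitor and applying (1),
$$E\{c(D)+\kappa'(\xi)-\kappa(\xi)\}\le4\delta N.\tag{3}$$

**3. Discarding nonlocal paths.** Consider simple $S$–$T$ paths whose interior avoids $S\cup T$. For any $\xi$, a flow of value $\kappa'(\xi)$ decomposes into such paths. Discard the following paths.

| Paths discarded | Bound on their flow |
|---|---|
| The first or last arc is heavy | Capacity of heavy arcs leaving $S$ or entering $T$ |
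| The heavy arcs have $\sum\rho_e>\tau^2/4$ | $4\Lambda/\tau^2$ |
| There are more than $\Delta/\delta$ light arcs | $\delta N$ |
| Some light arc has a $b$-popular end | $\Delta$ times the number of $b$-popular ends |

Let $\mathcal E$ be the sum of these bounds. Given the part and $\theta$, it does not depend on $\xi$. The first bound has mean at most $2\delta\Lambda/\tau$ over $\theta$. Hence $E\mathcal E\le7\delta N$.

Call the sequence of finite arcs of a retained path a *route*, and let $P(\xi)$ be the largest flow on routes. Then $P\le\kappa'\le P+\mathcal E$. The function $H=c(D)+P+\mathcal E$ is therefore at least $\kappa$ everywhere. By (3), we can fix $\theta$ in each part so that
$$E\{H(\xi)-\kappa(\xi)\}\le11\delta N,\tag{4}$$
where $H$ is the function attached to the part containing $\xi$.

**4. The routes are sparse.** Let an end $x$ precede an end $y$ in the interior of a retained path, with no light arc between them. Then $\Pr(x\in U,y\notin U)\le\tau^2/4$. Also $u_x\ge\tau$ and $1-u_y\ge\tau$. Since
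$$\operatorname{Cov}(1_{x\in U},1_{y\in U})=u_x(1-u_y)-\Pr(x\in U,y\notin U),\tag{5}$$
the two ends are friends.

Every route begins and ends with a light arc, and the ends of its light arcs have fewer than $b$ friends. So there are at most $b^b$ ways to continue from one light arc to the next, forward or backward, each using fewer than $b$ arcs. This bounds the length of a route, and the number of routes through a light arc, in terms of $\Delta,b,\delta$.

For a heavy arc $e$, fix one route through it, and let $y$ be the tail of the next light arc. On any route through $e$, the head $x$ of the preceding light arc satisfies $\Pr(x\in U,y\notin U)\le\tau^2/2$. By (5), $x$ is one of the fewer than $b$ friends of $y$. Thus the number of routes through $e$ is bounded too.

By Lemma 1, $H$ is uniformly within $\delta N$ of a $k(\Delta,b)$-local function. The number $k(\Delta,b)$ also depends on $\delta$, but not on $\Delta'$ or on the larger $b_l$.

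**5. Counting and covering.** If Step 1 stops at $b_i$, the number of parts is at most
$$\Big\{\sum_{j\le2N/\Delta'}\binom Nj\Big\}\prod_{l>i}2^{\lceil2N/b_l\rceil}.$$
Choose the scales in increasing order. Given $\Delta$, set $b_1=1$, and take each $b_{i+1}\ge2b_i$ large in terms of $\eta(k(\Delta,b_i))$. Then take $\Delta'$ large in terms of all $L$ values $\eta(k(\Delta,b_i))$. For large $N$, the count is now at most $e^{\eta(k)N/2}$, with $k=k(\Delta,b_i)$. Only finitely many $k$ can occur, and none of these choices depends on the network or the law.

Apply Steps 1–4 to the uniform law on the grid with coordinates in $\{0,\delta,\dots,1\}$. By (4), at least half of the grid points satisfy $H\le\kappa+22\delta N$ for one of the resulting functions. Repeat with the uniform law on the remaining points. After $O(N\log(1+1/\delta))$ rounds, every grid point is covered.

Both $H$ and $\kappa$ are 1-Lipschitz in $\ell_1$, so $\kappa\le\min H\le\kappa+24\delta N$ everywhere. Replace each $H$ by its local approximation. For large $N$, at most $e^{\eta(k)N}$ functions have been assigned locality $k$. ∎

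**Lemma 3.** (Simultaneous polynomial estimation) *Let $Z_i,Z_i'$ be independent $\mathrm{Pois}(\lambda_i)$ variables, for $i\le I$. Let $\sigma,B\ge1$, and put*
$$t_i=1\{Z_i\le B\sigma^2\}\,(\lambda_i-Z_i)/\sigma .$$
*For every $k$ and $\zeta>0$ there is $C(k,\zeta,B)$ with the following property. Any family of at most $L$ functions on $\mathbb R^I$ that are $k$-local, and may depend on $Z$, has estimators satisfying*
$$E\max_G|\widehat G-G(t)|\le\zeta I+C(k,\zeta,B)\sqrt{I\log(2L)} .$$

*Proof.* **1. Tails.** If $\lambda_i\le2B\sigma^2$, the Poisson moment generating function gives $Ee^{|t_i|}\le2e^{2B}$. Otherwise $\Pr(Z_i\le B\sigma^2)\le e^{-\lambda_i/8}$ and $|t_i|\le\lambda_i$. In both cases
$$Ee^{|t_i|/8}\le2e^{2B}.\tag{6}$$

**2. Approximation.** On $\mathbb R^k$, use the norm $\sup_s|g(s)|e^{-\|s\|_1/(8k)}$. Polynomials approximate every bounded continuous function in this norm. To see this, suppose a finite signed measure $\nu$ annihilates all polynomials multiplied by the weight. The weighted measure then has an analytic Fourier transform whose derivatives at zero all vanish. So $\nu=0$, and the Hahn–Banach theorem applies.

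The functions that are bounded by $k$ and $k$-Lipschitz form a totally bounded set in this norm. Hence one finite list of polynomials approximates all of them within any prescribed $\zeta'$. Replace each term of $G$ by a polynomial from the list, setting unused arguments to zero. At the point $t$, the change is at most $\zeta'k\sum_ie^{|t_i|/8}$, simultaneously for all $G$. By (6), its mean is at most $\zeta I/2$ for small $\zeta'$.

**3. Estimation.** Let $r\ge1$ bound the degrees in the list. Split each $Z_i'$ at random into $r$ independent $\mathrm{Pois}(\lambda_i/r)$ counts $Z_{il}'$, and put
$$T_{il}=1\{Z_i\le B\sigma^2\}\,(rZ_{il}'-Z_i)/\sigma .$$
Given $Z$, the product $T_{i_11}\cdots T_{i_jj}$ is unbiased for $t_{i_1}\cdots t_{i_j}$. When the indicator equals one, $\lambda_i/\sigma^2\le B+|t_i|$. So (6) bounds $E|T_{il}|^{r+1}$ in terms of $r$ and $B$.

Clip every $T_{il}$ to $[-Q,Q]$, where $Q\ge1$, and let $\widehat G$ be the resulting polynomial statistic. Clipping changes the statistic by at most $C'Q^{-1}\sum_{i,l}|T_{il}|^{r+1}$, simultaneously for all $G$, with $C'=C'(k,\zeta,B)$. Choose $Q$ so that this has mean at most $\zeta I/2$.

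Given $Z$, each $\widehat G$ has bounded differences in the $rI$ independent variables $T_{il}$. McDiarmid's inequality and the sub-Gaussian maximal inequality give the remaining term. ∎

## B Gadgets and lower-bound details

Gadgets are closed under sums, positive scaling, and maximization over an argument. They are also closed under adding functions of one argument, and under restricting an argument to a set of arms. Sums are formed by identifying the argument cells of disjoint copies.

Say that ordered pairs of distinct arms $(a,b)$ and $(c,e)$ are *linked* if some gadget satisfies
$$f(a,c)+f(b,e)>f(a,e)+f(b,c).$$
The link is *soft* if at least one term on the right is finite.

**Lemma 4.** (Links) *Linking is an equivalence relation, and it is preserved by reversing both pairs. If one equivalence class contains a pair, its reverse, and a soft link, then $\Gamma$ encodes parity.*

*Proof.* Using one cell for both arguments gives reflexivity. Symmetry and reversal are immediate.

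By adding functions of one argument, normalize a link so that the two left terms are zero and the two right terms are negative. If $f$ and $g$ are consecutive normalized links, then $\max_y\{f(x,y)+g(y,z)\}$, with $y$ in the middle pair, is again a normalized link. It is soft if either $f$ or $g$ is. This proves transitivity. Under the last hypothesis, it also gives a soft link $f$ from a pair to its reverse.

Label that pair $0,1$ so that $f(0,0)$ is finite. If $f(1,1)$ is finite, then $f$ is a positive multiple of $-xy$, up to functions of one argument. Otherwise, up to such functions, $f$ is the hard requirement $xy=0$, and
$$\max\{s+s':xs=ss'=s'y=0\}=1-xy .$$
In either case $-xy$ is a gadget.

Since $\max_ss(1-x-y)=(1-x)(1-y)$, the function $xy$ is a gadget too. Hence every quadratic in binary variables is a gadget. Take $h=\max_s\{-(a_1+a_2+a_3-2s)^2\}$. ∎

The next three lemmas serve only Proposition 3. For a bipartite graph with sides $L,R$ and weights $w\ge0$, define
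$$\operatorname{def}(w)=\max_{A\subseteq L}\{w(A)-w(\text{neighbors of }A)\}.$$
This function is homogeneous and 1-Lipschitz in $\ell_1$. The largest weight of an independent set is $\operatorname{def}(w)+w(R)$. For a set $S$ of *present* vertices, Hall's theorem shows that $\operatorname{def}(1_S)$ is the number of left vertices missed by a maximum matching of the induced graph.

A *design* is a bipartite graph together with two laws $\nu_0,\nu_1$ for $S$. It has four parameters.

- Its *size* $s$ is the number of vertices.
- Its *gap* is $(E_1\operatorname{def}-E_0\operatorname{def})/s$.
- It has *order* $r$ if the two laws agree on every set of fewer than $r$ vertices.
- Its *leak* at rate $\alpha$ is the total variation distance between the two laws of the observations when the status of each vertex is revealed independently with probability $\alpha$.

**Lemma 5.** (Composition) *Take an outer design with size $s$, gap at least $\gamma>0$ and order $r\ge2$. Take an inner design with size $s'$, gap at least $\gamma'>0$, order $r'$ and leak $\ell$. Put $h=\lceil36/(\gamma\gamma')^2\rceil$. There is a design with size at most $2hss'$, gap at least $\gamma\gamma'/4$, order $rr'$, and leak at most $(2hs\ell)^r$.*

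*Proof.* Let $a_b$ be the mean inner deficiency under law $b$. A block of type $b$ consists of $h$ independent inner copies drawn from that law, together with $\lfloor ha_0\rfloor$ always-present right vertices joined to all its left vertices. Its deficiency is $(\sum_i\operatorname{def}_i-\lfloor ha_0\rfloor)_+$. The mean distance of this quantity from $hb(a_1-a_0)$ is at most $\frac32\sqrt h\,s'$.

Replace each outer vertex $v$ by a block of type $1_S(v)$. For each outer edge, join the left sides of the two blocks completely. The result is bipartite once the blocks of outer right vertices are reflected.

In an independent set, the blocks whose left sides are used form an outer independent set. Permitting a block to use its left side adds its deficiency to the attainable size. Hence the new deficiency equals the outer deficiency evaluated at the block deficiencies, plus a sum of functions of single blocks. That sum has the same mean under both laws, because $r\ge2$. The difference in means is thus at least
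$$h\gamma\gamma'ss'-3\sqrt h\,ss'\ge h\gamma\gamma'ss'/2 .$$

A set of fewer than $rr'$ vertices contains $r'$ or more vertices from fewer than $r$ blocks. Its conditional law depends only on the types of those blocks. This gives the order.

Finally, let $Q_b$ be the observed law of a block of type $b$, so that $\|Q_1-Q_0\|_1\le2h\ell$. Expand $\bigotimes_v\{Q_0+1_S(v)(Q_1-Q_0)\}$. Terms of degree below $r$ cancel between the two outer laws. The leak is therefore at most $\frac12\sum_{j\ge r}(2hs\ell)^j/j!$. This gives the claim when $2hs\ell\le1$, and the claim is trivial otherwise. ∎

**Lemma 6.** (Restoring the gap) *For each $\gamma>0$ there is $C_\gamma$ such that a design with size $s\ge2$, gap at least $\gamma$ and order $r$ yields one with size at most $s^{C_\gamma}$, gap at least $1/16$ and order $r$.*

*Proof.* **1. Equal sides.** Let both new sides be $(L\cup R)\times\{0,1\}$, with $(v,1_S(v))$ present on each side. Join left $(u,1)$ to right $(v,1)$ for each edge from $u\in L$ to $v\in R$. Join left $(u,0)$ to right $(u,0)$ for $u\in L$.

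Each side now has exactly $s$ present vertices, and the deficiency has increased by $|R|$. Write its mean under law $b$ as $s\tau_b$. Then $\tau_1-\tau_0\ge\gamma$.

**2. Repetition.** Use $h$ independent draws, one per coordinate, and take $h$-tuples on each side. A tuple is present if all its coordinates are. Join two tuples if at most $h(\tau_0+\gamma/2)$ of their coordinates are nonadjacent.

Under law $0$, extend a maximum matching in each coordinate to a bijection of the present vertices. Applying Hoeffding's inequality to the product bijection shows that the mean deficiency is at most $s^he^{-h\gamma^2/2}$.

Under law $1$, choose in each coordinate a set $A_i$ of present left vertices that attains the deficiency. Let $B_i$ be its present neighborhood. Put $a=E|A_i|/s$ and $b=E|B_i|/s$, so that $a-b=\tau_1$. Consider the present left tuples with at least $h(a-\gamma/4)$ coordinates in the $A_i$. Their present neighbors have at least $h(b+\gamma/4)$ coordinates in the $B_i$. So the mean deficiency is at least $s^h(1-2e^{-h\gamma^2/8})$.

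For large $h=h(\gamma)$, the two means differ by at least $\frac34s^h$. This graph has $s_2=2(2s)^h$ vertices. Exactly a fraction $1/j$ of them are present, where $j=2^h$.

**3. Density.** Use $j$ independent draws from Step 2. Let each side consist of all $j$-tuples of the vertices of Step 2. A left tuple is present if exactly one coordinate is present and that coordinate is a left vertex. Define presence for right tuples in the same way. Join a left tuple to a right tuple if they differ in one coordinate, and that coordinate moves along an edge from left to right.

An edge between present tuples must move the present coordinate. The induced graph is therefore a disjoint union of induced graphs from Step 2, one for each position and each choice of absent vertices in the other positions. The mean deficiencies differ by at least
$$j\{(1-1/j)s_2\}^{j-1}\cdot\frac34\cdot\frac{s_2}{2j}\ge\frac3{8e}s_2^j .$$
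The size is $2s_2^j$, so the gap exceeds $1/16$.

Each final vertex reads one vertex from each independent original draw. Hence the order is preserved. ∎

**Lemma 7.** (Designs with small leak) *For every $k$ there is $\gamma_k>0$ such that, for all large $t$ and $\alpha\le1/\log_kt$, some design has size at most $t^{1/4}$, gap at least $\gamma_k$, and leak at most $1/t$.*

*Proof.* Start from a single edge, with $S$ uniform among its even subsets under $\nu_0$ and among its odd subsets under $\nu_1$. This design has order $2$ and gap $1/4$.

Repeatedly compose the current design with itself and apply Lemma 6. Each round squares the order, raises the size to at most a fixed power, and keeps the gap at least $1/16$. Put $\phi(t)=\exp\{(\log\log t)^{C_1}\}$ for a large absolute constant $C_1$. For large $t$, we obtain a design with gap at least $1/16$, order $\lceil\log t\rceil$ and size at most $\phi(t)^{1/2}$.

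We prove the conclusion under the condition $\alpha\le1/\phi^{\circ j}(t)$, by induction on $j$. For $j=0$, use one left vertex that is absent under $\nu_0$ and present under $\nu_1$.

For the inductive step, take the design just constructed as the outer one. Take the inductive design at $\phi(t)$ as the inner one. For large $t$, Lemma 5 gives size at most $2h\phi(t)^{3/4}\le t^{1/4}$ and leak at most $\{2h\phi(t)^{-1/2}\}^{\log t}\le1/t$. The gap falls by at most a factor $64$.

Since $\phi(\phi(t))\le\log t$ for large $t$, taking $j=2k$ finishes the proof. ∎

## C Verification note

The proofs have not been machine-checked, and they use no theorem of CausalSmith [2026]. Besides textbook probability, analysis, flow theory and the NP-hardness of maximum cut, they use the following published results.

- If a graph can be oriented so that $u\to v\to w$ implies that $u$ and $w$ are adjacent, then it has a transitive orientation [Ghouila-Houri, 1962]. Such an orientation can be found in polynomial time [Golumbic, 1980].
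- For a partial order with weights $w\ge0$, the largest antichain weight is $\sum_uw_u$ minus the maximum flow in the following network. The arcs source $\to u'$ and $u''\to$ sink have capacity $w_u$, and $u'\to v''$ is an infinite arc whenever $u\prec v$. This is the weighted form of Fulkerson [1956].
- For a concave function with $L$-Lipschitz gradient, $T$ projected gradient steps of length $1/L$ leave error at most $L\|f_0-f^*\|_2^2/(2T)$ [Beck and Teboulle, 2009].
- For a finite language preserved by a majority operation, satisfiability is decidable in polynomial time [Jeavons et al., 1998].

Both lower bounds use two elementary facts.

**(T1)** If laws $Q_0,Q_1$ are within total variation $\alpha$, then $Q_b=(1-\alpha)Q+\alpha Q_b'$ for some laws $Q,Q_0',Q_1'$. So a draw from $Q_b$ can be simulated when $b$ is revealed only with probability $\alpha$.

**(T2)** Suppose two priors give data laws within total variation $1/4$. Suppose they place the target on opposite sides of an interval of length $\ell$, each with probability at least $7/8$. Testing at the midpoint shows that the minimax squared risk is at least $\ell^2/16$.

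## D Proofs of the main results

**Proof of Proposition 1.** Let $q_x=(\mathbb P(x,a,y))_{a,y}$. Then $p_x\mu_{ax}=g_a(q_x)$, where
$$g_a(v)=\Big(\sum_{b,y}v_{by}\Big)\frac{v_{a1}}{v_{a0}+v_{a1}},\qquad g_a(0)=0 .$$
On the convex cone defined by overlap, $g_a$ is homogeneous and its partial derivatives are bounded by $1+1/\epsilon$. Extend it to a nonnegative function on $\mathbb R^{2m}$ with the same Lipschitz constant. The plug-in value has error at most $C\|\widehat q-q\|_1$, whose second moment is at most $Cd/n$. Clipping to $[0,1]$ gives the first claim.

Now let $\Pi$ be closed under minimum and maximum. Suppose that every $r-1$ of some $r\ge3$ options are used by a rule. The pointwise median of three such rules, omitting different options, uses all $r$. This proves condition 1.

Set $(x,a)\prec(y,c)$ if every rule with $\pi(x)\le a$ has $\pi(y)<c$. This is a strict partial order, and comparable options conflict.

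If two options are incomparable, there are rules whose values at $(x,y)$ have the forms $(\le a,\ge c)$ and $(\ge a,\le c)$. Take their maxima with rules using $(x,a)$ and $(y,c)$, respectively. This gives $(a,\ge c)$ and $(\ge a,c)$, whose minimum is $(a,c)$. So the options are compatible. ∎

**Proof of Theorem 1.** Let $F(w)$ be the largest weight of an antichain of options. Put $w_{xa}(v)=g_a(v_x)$, with $g_a$ extended as above. The weights are nonnegative, so Definition 3 gives $V_\Pi=F(w(q))$. Fix a large $B$. The constants $C$ below do not depend on $B$.

**1. Poissonization.** Use the first $M\sim\mathrm{Pois}(n/2)$ observations, and return $0$ if $M>n$. This event adds at most $2/n$ to the risk, so we may analyze the uncapped experiment.

Splitting by fair coins gives independent counts $Z_i,Z_i'\sim\mathrm{Pois}(\lambda_i)$ on the $I=2md$ atoms, with $\lambda=nq/4$. Thus $V_\Pi=(4/n)F(w(\lambda))$.

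Put $\sigma^2=1+n/d$ and $\bar t=(\lambda-Z)/\sigma$, and define $t$ as in Lemma 3. Poisson moments give
$$E\|\bar t\|_2^2\le d,\qquad E\|\bar t\|_2^4\le4d^2,\qquad E\#\{i:Z_i>B\sigma^2\}\le d/B.\tag{7}$$
By Cauchy–Schwarz, $E\|\bar t-t\|_1\le d/\sqrt B$.

**2. Localization.** Let $w^0=(w(Z)-B\sigma)_+$. Project $w(Z+\sigma t)$ coordinatewise onto $[w^0,w^0+2B\sigma]$, and write the result as $w^0+2B\sigma\xi$.

The projection moves a coordinate by at most its squared distance from the corresponding coordinate of $w(Z)$, divided by $B\sigma$. Since $F$ is 1-Lipschitz in $\ell_1$, (7) yields
$$E\big|F(w(\lambda))-F(w^0+2B\sigma\xi)\big|\le C\sigma d/\sqrt B.\tag{8}$$

**3. The residual cut problem.** Take a maximum flow for the weights $w^0/(2B\sigma)$ in the antichain network of Appendix C. By canceling around cycles, assume that its support on the infinite arcs is a forest.

Form the residual network. Omit arcs into the source or out of the sink, since they are never cut. For each option $u$, add variable arcs source $\to u'$ and $u''\to$ sink. This is a cut problem of size $N=6md$, determined by $Z$. Giving both new arcs for $u$ the capacity $\xi_u$, we have
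$$F(w^0+2B\sigma\xi)=F(w^0)+2B\sigma\Big\{\sum_u\xi_u-\kappa(\xi)\Big\}.\tag{9}$$

**4. Estimating the cut.** Each $\xi_u$ is a Lipschitz function of the coordinates of $t$ in one cell. So a $k$-local function of the capacities is a $Ck$-local function of $t$.

Put $\delta=B^{-3/2}$. For each $k$, apply Lemma 3 at locality $Ck$ with $\zeta=2^{-k}\delta$. Choose $\eta(k)$ so small that, for large $d$, any family of size at most $e^{\eta(k)N}$ is estimated with expected maximum error at most $2^{1-k}\delta N$.

Now apply Lemma 2 with this $\delta$ and $\eta$. Only finitely many $k$ occur. For $d\ge d_0(B)$, the minimum of all the estimates $\widehat G$ therefore has mean absolute error at most $3\delta N$ for $\kappa(\xi)$. Lemma 3 also estimates $\sum_u\xi_u$ with mean error at most $\delta N$.

Substituting in (9) and using (8), we obtain $\widehat F$ with
$$E|\widehat F-F(w(\lambda))|\le C\sigma d/\sqrt B .$$

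**5. Squared loss.** By (7), the pilot error $\mathcal E_0=|F(w(Z))-F(w(\lambda))|$ satisfies $E\mathcal E_0^4\le C\sigma^4d^4$. Project $\widehat F$ onto the interval of radius $R\sigma d$ around $F(w(Z))$, where $R=B^{1/6}$.

If $\mathcal E_0\le R\sigma d$, the projection does not increase the error and bounds it by $2R\sigma d$. Otherwise the error is at most $2\mathcal E_0$. The mean squared error is therefore at most
$$C(RB^{-1/2}+R^{-2})\sigma^2d^2\le CB^{-1/3}\sigma^2d^2 .$$

Multiply the estimate by $4/n$ and clip it to $[0,1]$. For $d\ge d_0(B)$ and every $n$,
$$\mathfrak R_n(\Pi)\le\min\Big\{1,\ CB^{-1/3}\Big(\frac dn+\frac{d^2}{n^2}\Big)+\frac2n\Big\}\le C\big(B^{-1/6}+d^{-1}\big)\frac dn .$$
The last step uses $\min\{1,z^2\}\le z$. Since $B$ is arbitrary, the theorem follows. ∎

**Proof of Proposition 2.** Assume that $\Gamma$ does not encode parity, and let $\Pi$ be a nonempty $\Gamma$-class. We identify relations with gadgets taking the values $0$ and $-\infty$.

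**1. Compatible options extend to a rule.** Otherwise, take a minimal counterexample $\{(x_i,a_i)\}_{i\le r}$. Then $r\ge3$ and the cells are distinct. For each $i\le3$, some rule uses all these options except the $i$th. Let $b_i$ be its arm at $x_i$.

Restrict $x_i$ to $\{a_i,b_i\}$ for $i\le3$, and fix the other $x_i$ at $a_i$. Code $a_i$ as $0$ and $b_i$ as $1$. This gives a ternary relation $R$ that contains $100,010,001$ and omits $000$.

Fixing one coordinate at $0$ links $(a_i,b_i)$ to $(b_j,a_j)$ for all $i\ne j$. All six pairs therefore lie in one equivalence class. By Lemma 4, this class has no soft link. It follows that $110,101,011\notin R$. Also $111\in R$, since otherwise the projection to two coordinates is a soft link.

So $R$ is odd parity. The links are bijections, and they transfer $R$ to even parity on one pair of arms. This is a contradiction.

**2. A graph on triples.** Consider triples $(x,a,b)$ in which $(x,a)$ and $(x,b)$ are distinct options. Join $(x,a,b)$ to $(y,c,e)$ when all of the following hold:

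- $(x,a)$ is compatible with $(y,c)$;
- $(x,b)$ is compatible with $(y,e)$;
- at least one of the two crossed combinations conflicts.

Joined triples have linked pairs. We claim that no component $K$ contains both a triple $(x,a,b)$ and its reverse $(x,b,a)$.

Suppose one does. By Lemma 4, no pair occurring in $K$ has a soft link. This gives the following property.

> $(*)$ Let $(x,a,b)\in K$, let $z$ be a cell, and impose any further restrictions on single cells. The set of arms possible at $z$ given $\pi(x)=a$, and the set possible given $\pi(x)=b$, are equal or disjoint.

Let $W(x,a,b)$ be the set of cells at which these two sets are disjoint when no restriction is added. It contains $x$.

We first show that $W$ is constant on $K$. Let $(x,a,b)$ be joined to $(y,c,e)$, so that $y\in W(x,a,b)$. Let $z\notin W(x,a,b)$. There are rules whose values at $(x,y,z)$ have the forms $(a,c,f)$, $(b,e',f)$ and $(b,e,g)$.

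Restrict $y$ to $\{c,e,e'\}$. The two sets at $z$ still share $f$, so by $(*)$ some remaining rule has values $(a,\cdot,g)$. Its middle value must be $c$, because $y\in W(x,a,b)$. Thus $z\notin W(y,c,e)$. By symmetry, $W$ is constant.

Next, call two arms at $x$ *near* if both are compatible with some option $(y,c)$ with $y\in W$. Suppose $(x,a,b)\in K$ and $a'$ is near $a$ through $(y,c)$. Choose $(y,e)$ compatible with $(x,b)$. Since $y\in W$, the triple $(y,c,e)$ lies in $K$. Since $x\in W$, we then get $a'\ne b$ and $(x,a',b)\in K$. Hence no chain of near arms leads from $a$ to $b$.

However, take a path $(x_i,a_i,b_i)$ in $K$ from $(x,a,b)$ to $(x,b,a)$. Choose a rule $\pi_i$ that uses both $(x_i,a_i)$ and $(x_{i+1},a_{i+1})$. The arms $\pi_i(x)$ form a chain of near arms from $a$ to $b$. This contradiction proves the claim.

**3. The partial order.** From each component and its reverse, declare exactly one to be positive.

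Let $u=(x,a)$ and $v=(y,c)$ conflict. Choose a rule $\pi$ using $u$ and a rule $\pi'$ using $v$. The triples $(x,a,\pi'(x))$ and $(y,\pi(y),c)$ are joined. The first does not depend on $\pi$ and the second does not depend on $\pi'$, so their component depends only on $(u,v)$. Orient $u\to v$ if this component is positive. Exchanging $u$ and $v$ reverses the component, so the orientation is well defined.

Suppose $u$ and $u'$ are compatible and both conflict with $v$. We may use the same $\pi$ for both, so the two edges point the same way relative to $v$. Therefore $u\to v\to u'$ implies that $u$ and $u'$ conflict. The theorem of Ghouila-Houri gives condition 2. ∎

**Proof of Theorem 2.** For bounded $d$, place all mass on one cell with one permitted arm. Estimating a Bernoulli mean has risk at least $c/n$. So assume that $d$ is large, and let $M=\lfloor d/C_0\rfloor$ for a large constant $C_0$.

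**1. A sparse code.** Form $2M$ rows, each consisting of four independent uniform indices in $[M]$. Encode a message in $\{0,1\}^M$ by the parities of its bits along these rows.

A set of $j$ rows sums to zero modulo two only if its $4j$ indices can be grouped into equal pairs. The probability that some nonempty set of at most $M/200$ rows does so is at most
$$\sum_{1\le j\le M/200}\binom{2M}j\Big(\frac{4j}M\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{32e}{200}\Big)^j<1 .$$
Fix rows with no such set. Any $\lfloor M/200\rfloor$ coordinates of a uniform codeword are then independent fair bits.

For $z\in\{0,1\}^{2M}$, let $\operatorname{agr}(z)$ be its largest agreement with a codeword. This equals $2M$ on codewords. For uniform $z$, it exceeds $1.9M$ with probability at most $2^Me^{-0.81M}$, which tends to zero.

**2. The treatment problem.** Create one cell per message bit and one output cell per row, all restricted to the arms $0,1$. For a row with message cells $x_1,\dots,x_4$ and output cell $y$, add the gadget
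$$h(x_1,x_2,s)+h(x_3,x_4,s')+h(s,s',y),$$
where $s,s'$ are new binary cells. This uses at most $C_0M$ cells and gives weights $w$.

Obtain $w^z$ by adding $1$ to the weight of arm $z_j$ at the $j$th output cell. A violated gadget costs at least $1$, so
$$\max_{\pi\in\Pi}\sum_xw^z(x,\pi(x))=\operatorname{agr}(z).$$

On the cells used, put $W_x=1+\max_a|w(x,a)|$ and $W=\sum_xW_x\asymp M$. Set
$$p_x=\frac{W_x}W,\qquad \mathbb P(A=a\mid X=x)=\frac1m,\qquad \mu_{ax}=\frac12+\frac{\beta\,w^z(x,a)}{4W_x},$$
where $\beta=c_0\min\{1,\sqrt{M/n}\}$. Give unused cells zero mass. Then $V_\Pi=\frac12+\beta\operatorname{agr}(z)/(4W)$.

**3. Indistinguishability.** Compare a uniform $z$ with a uniform codeword. Condition on all covariates and treatments, whose law does not depend on $z$.

Only the $n_j$ outcomes in the $j$th output cell depend on $z_j$, and $En_j\le Cn/M$. By Pinsker's inequality, their two possible laws are within total variation $C\beta\sqrt{n_j}$. By (T1), the data can be simulated by revealing a random set of bits. This set is independent of $z$ and has mean size at most $Cc_0M$.

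For small $c_0$, its size exceeds $M/200$ with probability at most $1/4$. Otherwise the revealed bits have the same law under both priors. Fact (T2) gives risk at least $c\beta^2$. ∎

**Proof of Theorem 3.** The ordered case is Theorem 1. For the consistency statement, take $n=\lceil d\sqrt{\omega_d}\rceil$. An unordered language encodes parity by Proposition 2. Its rate then follows from Theorem 2 and Proposition 1.

For the computational clause, suppose first that $\Gamma$ encodes parity. Then $\max_z\{h(x,y,z)+z\}=1\{x\ne y\}$, so maximum cut reduces to welfare maximization.

Now let $\Gamma$ be ordered. Consider the maps $\mathcal A^3\to\mathcal A$ that preserve every relation of $\Gamma$ and always return one of their arguments. They form a $\Gamma$-class with cell set $\mathcal A^3$.

Consider the options that assign $a$ to the cells $(a,a,b)$, $(a,b,a)$ and $(b,a,a)$. Each agrees with at least two of the three coordinate projections, so any two of them are compatible. Condition 1 therefore supplies a majority operation that preserves $\Gamma$ and all sets of arms.

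Satisfiability, and hence the conflict graph, can now be computed in polynomial time. Shift the weights in each cell to be nonnegative, orient the conflict graph transitively, and find a heaviest antichain by maximum flow. ∎

**Proof of Proposition 3.** Apply Lemma 7 with $k+1$ in place of $k$, with $t=d^2$, and with $\alpha=1/\log_{k+1}(d^2)$. The design has size $s\le\sqrt d$. Take $\lfloor d/s\rfloor$ independent copies.

Their total leak is at most $1/d$. The two mean deficiencies differ by at least $\gamma_{k+1}d/2$, while each standard deviation is at most $\sqrt{ds}\le d^{3/4}$.

Use the vertices as cells, and pad with neutral cells to reach $d$. Restrict all cells to the arms $0,1$, and require $\pi(u)\le\pi(v)$ along each edge from left to right. Take uniform masses and uniform propensities. Set $\mu_{1x}=\frac12+\beta$ at present left vertices and $\mu_{1x}=\frac12-\beta$ at present right vertices. Set all other means to $\frac12$. Then
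$$V_\Pi=\frac12+\frac\beta d\operatorname{def}(1_S).$$

With a $\mathrm{Pois}(2n)$ sample, the cells are independent given $S$. Take $\beta=c\alpha\min\{1,\sqrt{d/n}\}$. By Pinsker's inequality, the two possible laws of a cell are within total variation $\alpha$. By (T1), the two mixtures are within $1/d$.

The Poisson sample has at least $n$ observations with probability at least $1/2$. So the fixed-sample mixtures are within $2/d$. Chebyshev's inequality and (T2) give risk at least $c_k\alpha^2\min\{1,d/n\}$. For large $d$, we have $c_k\alpha^2\ge1/\log_kd$. ∎
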